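# Globally Optimal Feature Manipulation Attacks Against Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study an adversary who modifies the feature matrix of a linear regression, within an energy budget, to move one regression coefficient as far as possible. For rank-one modifications, Li, Lai, and Cui gave an alternating method whose limit points are critical points. We find the global optimum. We first derive an exact eigenvalue formula for the least energy that produces a prescribed shift, and turn it into a polynomial-time algorithm. We then solve the problem without the rank constraint, which those authors left open. Finally, we prove that rank-one attacks are optimal among all attacks of the same nuclear norm. As a result, the rank-one constraint costs at most a factor $\sqrt2$ in Frobenius norm, and this constant is sharp. An explicit example shows that the alternating method can miss the optimum by an arbitrarily large factor.

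**Index Terms:** Linear regression, poisoning attack, global optimization, Finsler's lemma.

## I. Introduction

The coefficients of a linear regression are often read as evidence. Their signs and magnitudes are used to decide which explanatory variables matter and in which direction. When the data may have been tampered with, one needs to know how far a small modification can move a coefficient. A good attack shows only what is possible. To certify that a conclusion is safe, one needs the globally optimal attack.

Our aim is to compute this attack in the model of Li, Lai, and Cui [1]. There, the adversary sees the dataset and adds a rank-one matrix of bounded Frobenius norm to the feature matrix. The budget is below the smallest singular value of that matrix. The objective is a non-convex ratio of quartic polynomials, and [1] optimizes the two factors of the modification in turn. Theorem 2 of [1] states that every limit point of this procedure is a critical point. To our knowledge, this has remained the best guarantee for the problem.

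We first consider the same rank-one problem. We show that, once a single scalar parameter is fixed, reaching a prescribed coefficient value is a question about two homogeneous quadratic forms. This gives an exact formula for the minimum energy (Theorem 1). With $m$ features, only $O(m^2)$ values of the parameter need to be examined, and a global optimizer can be computed exactly in polynomial time (Theorem 2). The gap between a critical point and the optimum can be large. On some instances, the alternating method achieves an arbitrarily small fraction of the optimal shift for almost half of all starting directions (Proposition 1).

We next remove the rank constraint, as proposed in the conclusion of [1]. The same algorithm, applied to another pair of forms, returns a globally optimal modification (Theorem 3).

Finally, we compare the two adversaries. We prove that enlarging the set of rank-one attacks to its convex hull does not change the optimal value, although the objective is nonlinear (Theorem 4). This determines the worst-case cost of the rank-one constraint (Corollary 1).

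Several lines of work are related to ours. Mei and Zhu [2] and Jagielski et al. [3] treat poisoning as a bi-level problem and apply gradient methods. In numerical analysis, the first-order sensitivity of a least squares solution is described by matrices of rank two [4], [5], whereas our results hold at finite budgets. Waldén, Karlson, and Sun [6] found the smallest perturbation, of unrestricted rank, that produces a given *entire* coefficient vector; see [7] for recent progress. We use their result in Section III, where the remaining difficulty is to optimize over the other $m-1$ coefficients.

Our methods also have precedents. The max–min shape of our formula resembles the real stability radius formula of Qiu et al. [8], and bisection with an algebraic level test is used by Byers [9]. Systems with a bounded number of quadratic constraints are known to be tractable [10], [11]. Our contribution on this side is the reduction of the attack problem to two forms and one parameter, to which Finsler's lemma [12] and Collins' projection technique [13] apply.

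The rest of the paper proceeds as follows. Section II solves the rank-one problem, and Section III treats arbitrary rank. Section IV presents two analytical examples. Section V concludes.

## II. The Globally Optimal Rank-One Attack

### A. Problem formulation

Let $X\in\mathbb R^{n\times m}$ have full column rank and smallest singular value $\sigma_{\min}$. Let $y\ne0$ be the response vector, and let $e\in\mathbb R^m$ be a nonzero target direction. We write $\|\cdot\|$ for the Euclidean or spectral norm, and set
$$A=(X^\top X)^{-1},\quad X^\dagger=AX^\top,\quad P=I-XX^\dagger,\quad \beta_0=X^\dagger y,\quad r_0=Py.$$
As in [1], the budget satisfies $0<\eta<\sigma_{\min}$. Hence $X+\Delta$ has full column rank whenever $\|\Delta\|\le\eta$. The modification $\Delta$ causes the *shift*
$$h(\Delta)=e^\top\big((X+\Delta)^\dagger y-\beta_0\big).$$
The rank-one attack problem is
$$\delta_1(\eta)=\min\{h(\Delta):\ \operatorname{rank}\Delta\le1,\ \|\Delta\|_F\le\eta\}.\tag{1}$$
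Taking $e$ to be the $i$th coordinate vector, or its negative, minimizes or maximizes the $i$th coefficient.

The feasible set is compact and connected. So the attainable shifts form a compact interval containing $0$. This interval lies in $[-\bar\delta,\bar\delta]$, where $\bar\delta=2\|e\|\|y\|/(\sigma_{\min}-\eta)$.

We will use two tools. First, for given $p\in\mathbb R^n$, $q\in\mathbb R^m$ and $\tau\in\mathbb R$, the system
$$r+X\beta+p=\tau y,\qquad X^\top r+q=0\tag{2}$$
has the unique solution
$$\beta=\tau\beta_0-X^\dagger p+Aq,\qquad r=\tau r_0-Pp-(X^\dagger)^\top q.\tag{3}$$
When $p=\Delta\beta$ and $q=\Delta^\top r$, system (2) says exactly that $\beta$ and $r$ are the least squares solution and residual for the data $(X+\Delta,\tau y)$.

Second, let $F$ and $H$ be real symmetric matrices of the same order. We call $z$ a *witness* for $(F,H)$ if
$$z\ne0,\qquad z^\top Hz=0,\qquad z^\top Fz\le0.$$
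Finsler's lemma [12] states that $(F,H)$ has no witness if and only if $F+\mu H\succ0$ for some $\mu\in\mathbb R$. For a family $(F_\theta,H_\theta)$, we call the parameter $\theta$ *active* if the pair has a witness.

### B. The minimum energy for a prescribed shift

A rank-one attack $cd^\top$ interacts with the fitted model through the two numbers $d^\top\beta$ and $c^\top r$. We take their ratio as a parameter, and use the prescribed shift to make all equations homogeneous.

Fix $\delta\ne0$. For $\theta\in[-1,1]$, put $(t,s)=(1-\theta^2,\theta)$. Every nonzero vector of $\mathbb R^2$ is a multiple of such a pair. For $z=(a,b)\in\mathbb R^n\times\mathbb R^m$, let $\beta(z)$ and $r(z)$ be given by (3) with
$$p=ta,\qquad q=sb,\qquad \tau=e^\top(Aq-X^\dagger p)/\delta.\tag{4}$$
Both are linear in $z$. Define symmetric matrices $Q_\theta$ and $H_\theta$ by
$$z^\top Q_\theta z=\frac{t\,b^\top\beta(z)+s\,a^\top r(z)}{t^2+s^2},\qquad z^\top H_\theta z=s\,b^\top\beta(z)-t\,a^\top r(z).\tag{5}$$
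These depend on $\delta$ but not on $\eta$. Finally, set $F_\theta=(t^2+s^2)(I-2\eta Q_\theta)$ and
$$\Lambda(\delta)=\max_{\theta\in[-1,1]}\ \inf_{\mu\in\mathbb R}\ \lambda_{\max}(Q_\theta+\mu H_\theta).\tag{6}$$
The maximum exists in $[-\infty,\infty)$, because an infimum of continuous functions is upper semicontinuous.

**Theorem 1.** *For $\delta\neq0$ and $0<\eta<\sigma_{\min}$, the following are equivalent:*

*(a) some rank-one $\Delta$ with $\|\Delta\|_F\le\eta$ has $h(\Delta)=\delta$;*

*(b) some $\theta\in[-1,1]$ is active;*

*(c) $2\eta\Lambda(\delta)\ge1$.*

*Any witness $z=(a,b)$ yields the attack*
$$\Delta=ab^\top/(z^\top Q_\theta z).\tag{7}$$
*In particular, if a rank-one attack of energy below $\sigma_{\min}$ attains $\delta$, then the least such energy is exactly $1/(2\Lambda(\delta))$.*

*Proof.* Suppose (a) holds. Write $\Delta=cd^\top$ with $\|c\|^2=\|d\|^2=\|\Delta\|_F$, and let $\hat\beta,\hat r$ be the solution and residual after the attack. The pair $(d^\top\hat\beta,c^\top\hat r)$ is nonzero, since otherwise (3) gives $\hat\beta=\beta_0$. Hence it equals $k(t,s)$ for some $\theta$ and some $k\ne0$.

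Take $z=(kc,kd)$. In (4) we then have $p=\Delta\hat\beta$, $q=\Delta^\top\hat r$ and $\tau=h(\Delta)/\delta=1$. Therefore $\beta(z)=\hat\beta$ and $r(z)=\hat r$, so $b^\top\beta(z)=k^2t$ and $a^\top r(z)=k^2s$. This gives
$$z^\top H_\theta z=0,\qquad z^\top Q_\theta z=k^2,\qquad \|z\|^2=2k^2\|\Delta\|_F\le2\eta k^2.$$
Thus $z$ is a witness, which proves (b).

Conversely, let $z=(a,b)$ be a witness and put $\kappa=z^\top Q_\theta z$. Then $0<\|z\|^2\le2\eta\kappa$. Since $z^\top H_\theta z=0$, equations (5) give
$$b^\top\beta(z)=\kappa t,\qquad a^\top r(z)=\kappa s.\tag{8}$$
The matrix (7) satisfies $\|\Delta\|_F=\|a\|\|b\|/\kappa\le\|z\|^2/(2\kappa)\le\eta$. By (8), it also satisfies $\Delta\beta(z)=p$ and $\Delta^\top r(z)=q$. Hence $\beta(z)$ and $r(z)$ are the solution and residual for $(X+\Delta,\tau y)$.

If $\tau=0$, both vanish, contradicting $\kappa>0$. So $(X+\Delta)^\dagger y=\beta(z)/\tau$, and (3) and (4) give $h(\Delta)=\delta$. This proves (a).

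By Finsler's lemma, $\theta$ is inactive exactly when $I-2\eta(Q_\theta+\mu H_\theta)\succ0$ for some $\mu$. This says that the infimum in (6) is less than $1/(2\eta)$. Hence (b) and (c) are equivalent. ∎

### C. Reaching the global optimum

Theorem 1 still involves a continuum of parameters. We now reduce them to a finite set, using the projection step of cylindrical algebraic decomposition [13].

Let $F_\theta,H_\theta$ be continuous on a compact interval $J$. Suppose that a polynomial $D(\theta,\mu)$, of degree at most $N$ in each variable, has the same zeros in $J\times\mathbb R$ as $\det(F_\theta+\mu H_\theta)$. If $D\not\equiv0$, let $\tilde D$ be its squarefree part, and let $R(\theta)$ be the resultant of $\tilde D$ and $\partial_\mu\tilde D$ with respect to $\mu$. We take $R=\tilde D$ if $\tilde D$ does not involve $\mu$, and $R=1$ if $D\equiv0$. Define the test set
$$\mathcal T=\{\text{endpoints of }J\}\cup\{\theta\in J:R(\theta)=0\}.\tag{9}$$

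**Lemma 1.** *We have $|\mathcal T|\le2N^2+2$. If some point of $J$ is active, then some point of $\mathcal T$ is active.*

*Proof.* If $D\equiv0$, every point is active. Otherwise, $R$ is nonzero because $\tilde D$ is squarefree, and its degree is at most $2N^2$.

Let $J'$ be a component of $J\setminus\mathcal T$. The leading coefficient of $\tilde D$ in $\mu$ divides $R$. So, for $\theta\in J'$, the polynomial $\tilde D(\theta,\cdot)$ has constant degree and simple roots. Its real roots therefore form disjoint continuous graphs over $J'$. These graphs cut $J'\times\mathbb R$ into connected bands, each of which projects onto all of $J'$.

On each band, $F_\theta+\mu H_\theta$ is nonsingular and thus has constant inertia. By Finsler's lemma, either all points of $J'$ are active or none is. The active set is closed, because positive definiteness is an open condition. So if a point of $J'$ is active, the endpoints of $J'$ are active too, and they belong to $\mathcal T$. ∎

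For the matrices of Theorem 1, we can take $N=O(m)$, regardless of $n$. Let $S$ be the orthogonal complement of the span of $y$ and the columns of $X$. Write $a=a'+a''$ with $a'\in S^\perp$ and $a''\in S$. By (3) and (4),
$$\beta(a,b)=\beta(a',b),\qquad r(a,b)=r(a',b)-ta'',\qquad r(a',b)\in S^\perp.$$
Thus $F_\theta+\mu H_\theta$ splits into a block of order at most $2m+1$ and the scalar $t^2+s^2+2\eta ts+\mu t^2$ acting on $S$. Let $D$ be the determinant of the block, multiplied by this scalar if $S\ne\{0\}$. All entries have degree at most four in $\theta$ and one in $\mu$, so $N\le8m+8$.

> **Algorithm 1: Globally Optimal Attack Matrix Design**
>
> 1. **Input:** $X,y,e$, budget $\eta$, and tolerance $\varepsilon\in(0,\bar\delta)$.
> 2. Set $\delta_{\rm lo}=-\bar\delta$, $\delta_{\rm hi}=0$ and $\Delta=0$.
> 3. Set $\delta=(\delta_{\rm lo}+\delta_{\rm hi})/2$ and compute the test set (9).
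> 4. For each $\theta\in\mathcal T$, decide whether $F_\theta+\mu H_\theta\succ0$ for some $\mu$.
> 5. If such a $\mu$ exists for every $\theta\in\mathcal T$, set $\delta_{\rm lo}=\delta$. Otherwise, set $\delta_{\rm hi}=\delta$, find a witness as in Appendix A, and update $\Delta$ by (7).
> 6. Repeat steps 3–5 until $\delta_{\rm hi}-\delta_{\rm lo}\le\varepsilon$.
> 7. **Output:** $\Delta$.

**Theorem 2.** *Algorithm 1 returns a feasible point of (1) with $h(\Delta)\le\delta_1(\eta)+\varepsilon$ after $\lceil\log_2(\bar\delta/\varepsilon)\rceil$ rounds. The test in each round uses the roots of one polynomial of degree $O(m^2)$, and $O(m^2)$ linear matrix inequalities of order at most $2m+2$ in one scalar unknown.*

*Moreover, for rational $X,y,e,\eta$, the value $\delta_1(\eta)$ and a global minimizer can be computed exactly, as real algebraic numbers, in time polynomial in the input length.*

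*Proof.* By Theorem 1 and Lemma 1, step 4 decides correctly whether $\delta$ is attainable. The attainable shifts form an interval containing $0$. Hence each round preserves
$$\delta_{\rm lo}\le\delta_1(\eta)\le\delta_{\rm hi}=h(\Delta)$$
and halves the gap. The size bounds follow from Lemma 1 and the splitting above. The exact computation is given in Appendix A. ∎

Theorems 1 and 2 also hold for ridge regression with penalty $\lambda\|\beta\|^2$, $\lambda>0$, for every $X$ and every $\eta>0$. The second equation of (2) becomes $X^\top r+q=\lambda\beta$. Accordingly, we take $A=(X^\top X+\lambda I)^{-1}$, replace $X^\dagger$ by $AX^\top$, and set $r=\tau y-X\beta-p$ and $\bar\delta=2\|e\|\|y\|/\sqrt\lambda$. The proofs are unchanged, since $\eta<\sigma_{\min}$ served only to make the fit unique, continuous and bounded.

## III. Attacking Without the Rank Constraint

In this section, the adversary may use any modification within the budget:
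$$\delta_F(\eta)=\min\{h(\Delta):\ \|\Delta\|_F\le\eta\}.\tag{10}$$

### A. The optimal modification matrix

Put $G=X^\top X$ and $M=G-\eta^2I\succ0$. The next lemma is a form of the backward error theorem of [6]; compare [7, Corollary 1]. Appendix B gives a proof, including the construction of $\Delta$.

**Lemma 2.** *Let $y'\in\mathbb R^n$, $\beta\in\mathbb R^m$ and $g=y'-X\beta\ne0$. Then $\beta=(X+\Delta)^\dagger y'$ for some $\Delta$ with $\|\Delta\|_F\le\eta$ if and only if*
$$g^\top X\big(\|\beta\|^2M+\|g\|^2I\big)^{-1}X^\top g\le\eta^2.\tag{11}$$
*In that case, $\Delta$ can be chosen explicitly with rank at most two.*

We now take the ratio of $\|g\|^2$ to $\|\beta\|^2$ as the parameter. Fix $\delta\ne0$. For $z\in\mathbb R^m$, set
$$\tau=e^\top z/\delta,\qquad \beta=\tau\beta_0+z,\qquad g=\tau y-X\beta=\tau r_0-Xz.$$
For $\theta\in[0,1]$, let $W_\theta=(1-\theta)M+\theta I$, and define symmetric matrices by
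$$z^\top Cz=\|\beta\|^2+\|g\|^2,\qquad z^\top H'_\theta z=\theta\|\beta\|^2-(1-\theta)\|g\|^2,$$
$$F'_\theta=GW_\theta^{-1}G-\eta^2C.$$

**Theorem 3.** *A shift $\delta\ne0$ is attainable in (10) if and only if some $\theta\in[0,1]$ is active for $(F'_\theta,H'_\theta)$. With this family, and with Lemma 2 in place of (7), all conclusions of Theorem 2 hold for problem (10). The returned matrix has rank at most two.*

*Proof.* Let $z\ne0$. Since $X^\top g=-Gz$, we have $g\ne0$. The equation $z^\top H'_\theta z=0$ holds exactly for $\theta=\|g\|^2/(z^\top Cz)$. For this value,
$$\|\beta\|^2M+\|g\|^2I=(z^\top Cz)\,W_\theta,$$
so $z^\top F'_\theta z\le0$ is inequality (11) with $y'=\tau y$. By Lemma 2, $z$ is a witness for some $\theta$ if and only if $\beta=(X+\Delta)^\dagger\tau y$ for a feasible $\Delta$.

If $\Delta$ attains $\delta$, then $z=(X+\Delta)^\dagger y-\beta_0$ is such a vector, with $\tau=1$. Conversely, a witness cannot have $\tau=0$, since this would give $z=\beta=0$. Dividing by $\tau$, we obtain $h(\Delta)=e^\top z/\tau=\delta$.

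To apply Lemma 1, take
$$D(\theta,\mu)=\det\begin{bmatrix}W_\theta&G\\G&\eta^2C-\mu H'_\theta\end{bmatrix}=(-1)^m\det W_\theta\,\det(F'_\theta+\mu H'_\theta).$$
This polynomial has degree at most $2m$ in each variable, and $\det W_\theta>0$ on $[0,1]$. The attainable shifts again form an interval containing $0$, so the proof of Theorem 2 applies. ∎

### B. The cost of the rank-one constraint

The convex hull of the feasible set of (1) is the ball $\|\Delta\|_*\le\eta$ of the nuclear norm. A linear objective has the same minimum on both sets. We show that this is also true for $h$. Let $\sigma_1(\Delta)\ge\sigma_2(\Delta)$ be the two largest singular values of $\Delta$, with $\sigma_2=0$ if $m=1$.

**Theorem 4.** *For $0<\eta<\sigma_{\min}$,*
$$\delta_1(\eta)=\min_{\|\Delta\|_*\le\eta}h(\Delta)=\min_{\sigma_1(\Delta)+\sigma_2(\Delta)\le\eta}h(\Delta).$$

*Proof.* We begin with the second equality. Let $\sigma_1(\Delta)+\sigma_2(\Delta)\le\eta$, and let $\beta,r$ be the resulting solution and residual. Let $\Pi$ be the orthogonal projector onto the span of $r$ and $\Delta\beta$. Then $\Pi\Delta\beta=\Delta\beta$ and $(\Pi\Delta)^\top r=\Delta^\top r$, so (2) gives $h(\Pi\Delta)=h(\Delta)$. Since $\Pi$ has rank at most two, $\|\Pi\Delta\|_*\le\sigma_1(\Delta)+\sigma_2(\Delta)\le\eta$. The second equality follows.

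For the first equality, let $\Delta$ minimize $h$ on the nuclear ball, and suppose its rank is at least two. We will construct a minimizer of rank one. Put $\hat X=X+\Delta$, with solution $\beta$ and residual $r$, and define
$$\hat A=(\hat X^\top\hat X)^{-1},\qquad u=\hat Ae\ne0,\qquad w=\hat Xu\ne0.$$
For a further modification $E$, let $\beta',r'$ be the solution and residual for $\hat X+E$. Set $p=E\beta'$ and $q=E^\top r'$. Applying (3) at $\hat X$ gives
$$h(\Delta+E)-h(\Delta)=u^\top q-w^\top p.\tag{12}$$
Hence the gradient of $h$ at $\Delta$ is $\Gamma=ru^\top-w\beta^\top$. It is nonzero, because $r\perp w$ and $r,\beta$ cannot both vanish.

**Step 1: the first-order condition.** The ball is convex, so $\Delta$ minimizes $\langle\Gamma,\cdot\rangle$ on it. Thus $\langle\Gamma,\Delta\rangle=-\eta\|\Gamma\|$. Write the singular value decomposition as $\Delta=\sum_i\sigma_ic_id_i^\top$ with all $\sigma_i>0$. The last equality forces $\sum_i\sigma_i=\eta$ and $c_i^\top\Gamma d_i=-\|\Gamma\|$ for every $i$.

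Since there are at least two terms, $\Gamma$ has rank two and equal nonzero singular values. As $r\perp w$, this means that
$$r\ne0,\qquad \beta\ne0,\qquad u\perp\beta,\qquad \|r\|\|u\|=\|w\|\|\beta\|.$$
Denote normalized vectors by a bar, and put $U=[\bar r,-\bar w]$ and $V=[\bar u,\bar\beta]$. Then $\Gamma=\|\Gamma\|UV^\top$, and the conditions on $c_i,d_i$ give
$$\Delta=-UZV^\top,\qquad Z\succ0,\qquad \operatorname{tr}Z=\eta.$$

**Step 2: the second-order condition.** Consider
$$E=U\begin{bmatrix}\xi&\zeta\\\zeta&-\xi\end{bmatrix}V^\top.$$
The matrix $\Delta+E$ has nuclear norm $\eta$ as long as $Z$ minus the middle factor is positive semidefinite. Put $\rho=\|r\|$ and $k=\|u\|/\|w\|$, so that $\|\beta\|=k\rho$. Write
$$V^\top\hat AV=(\alpha_{ij}),\qquad p=p_1\bar r+p_2\bar w,\qquad q=q_1\bar u+q_2\bar\beta.$$
We have $\hat X^\dagger\bar r=0$ and $\hat X^\dagger\bar w=k\bar u$, and $\bar w$ lies in the range of $\hat X$. So (3), applied at $\hat X$, yields
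$$\begin{aligned}
\bar u^\top\beta'&=-kp_2+\alpha_{11}q_1+\alpha_{12}q_2,&\qquad \bar r^\top r'&=\rho-p_1,\\
\bar\beta^\top\beta'&=k\rho+\alpha_{12}q_1+\alpha_{22}q_2,&\bar w^\top r'&=-kq_1.
\end{aligned}\tag{13}$$
The definitions of $p$ and $q$ read
$$\begin{aligned}
p_1&=\xi\,\bar u^\top\beta'+\zeta\,\bar\beta^\top\beta',&\qquad q_1&=\xi\,\bar r^\top r'-\zeta\,\bar w^\top r',\\
p_2&=\xi\,\bar\beta^\top\beta'-\zeta\,\bar u^\top\beta',&q_2&=\xi\,\bar w^\top r'+\zeta\,\bar r^\top r'.
\end{aligned}\tag{14}$$
By (12), the change in $h$ is $\|w\|\phi$, where $\phi=kq_1-p_2$. Substituting (13) into (14), we get the exact identity
$$(1-k\zeta)\phi=\zeta(\alpha_{11}q_1+\alpha_{12}q_2)-\xi(kp_1+\alpha_{12}q_1+\alpha_{22}q_2).\tag{15}$$
To first order, $p_1=k\rho\zeta$, $q_1=\rho\xi$ and $q_2=\rho\zeta$. Therefore
$$\phi=\rho\big[\alpha_{12}(\zeta^2-\xi^2)+(\alpha_{11}-\alpha_{22}-k^2)\xi\zeta\big]+O\big(|\xi|^3+|\zeta|^3\big).$$
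The quadratic form in brackets has trace zero. It is also positive semidefinite, because the origin is a local minimum of $\phi$. Hence it vanishes:
$$\alpha_{12}=0,\qquad \alpha_{11}-\alpha_{22}=k^2.\tag{16}$$

**Step 3: moving to rank one.** Set $\zeta=0$. By (13), (14) and (16), we have $p_1=\xi(\alpha_{11}q_1-kp_2)$ and $q_2=-k\xi q_1$. Identity (15) becomes
$$\phi=-k\xi^2\big((\alpha_{11}-\alpha_{22})q_1-kp_2\big)=-k^2\xi^2\phi.$$
So $\phi=0$ along the whole feasible segment. Increase $\xi$ until $Z-\operatorname{diag}(\xi,-\xi)$ becomes singular. At that point, $\Delta+E$ is a rank-one minimizer of norm $\eta$. ∎

Let $\delta_{\rm sp}(\eta)$ be the minimum of $h$ over the spectral ball $\|\Delta\|\le\eta$.

**Corollary 1.** *We have*
$$\delta_1(\sqrt2\,\eta)\le\delta_F(\eta)\le\delta_1(\eta)\quad\text{if }\sqrt2\,\eta<\sigma_{\min},$$
$$\delta_1(2\eta)\le\delta_{\rm sp}(\eta)\le\delta_1(\eta)\quad\text{if }2\eta<\sigma_{\min}.$$
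*Neither $\sqrt2$ nor $2$ can be replaced by a smaller constant.*

*Proof.* Apply Theorem 4 with $\sigma_1(\Delta)+\sigma_2(\Delta)\le\min\{\sqrt2\|\Delta\|_F,\,2\|\Delta\|\}$. The upper bounds hold by inclusion of the feasible sets. Sharpness is shown in Section IV-A. ∎

## IV. Analytical Examples

### A. Sharpness of the constants

Take
$$X=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad y=(0,1,1)^\top,\qquad e=(1,0)^\top.$$
By (12), $h(\Delta)=\Delta_{31}-\Delta_{12}+O(\|\Delta\|^2)$. The gradient has singular values $1$ and $1$. Hence, as $\eta\to0$,
$$\delta_1(\eta)=-\eta+O(\eta^2),\quad \delta_F(\eta)=-\sqrt2\,\eta+O(\eta^2),\quad \delta_{\rm sp}(\eta)=-2\eta+O(\eta^2).$$
This shows that both constants in Corollary 1 are optimal.

### B. Comparison with alternating optimization

Algorithm 3 of [1] starts from a random $d^0$. It then minimizes $h(cd^\top)$ exactly over $\|c\|\le1$ and over $\|d\|\le\eta$, in turn. The next result shows that this gives no constant-factor approximation.

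**Proposition 1.** *For every $\varepsilon\in(0,1/2)$, there is an instance with $n=3$, $m=2$, $\eta<\sigma_{\min}$ and $\delta_1(\eta)<0$ that has the following property. If $d^0$ is uniform on the circle of radius $\eta$, then with probability at least $1/2-\varepsilon$, every pair produced by the alternating updates satisfies*
$$|h(cd^\top)|\le\varepsilon\,|\delta_1(\eta)|.$$

*Proof.* Let $K=2/\varepsilon$. For $\omega\in(0,1/2]$ and $\nu>0$, put $\Omega=\operatorname{diag}(\omega^2,1)$, $f=(K\omega,1)^\top$, and
$$X=\begin{bmatrix}(I+\nu\Omega)^{1/2}\\0\end{bmatrix},\qquad y=(0,0,1)^\top,\qquad e=-f,\qquad \eta=1.$$
Then $\eta<\sigma_{\min}$ and $\beta_0=0$, so $-h=f^\top\hat\beta$, where $\hat\beta$ is the solution after the attack. For unit $v\in\mathbb R^2$, define $\psi(v)=f^\top v/(v^\top\Omega v)$.

Consider the arc
$$\mathcal C=\{(-\cos\varphi,\sin\varphi):\ \pi\varepsilon/2\le\varphi\le\pi(1-\varepsilon)/2\}.$$
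The event $d^0\in\mathcal C\cup(-\mathcal C)$ has probability $1/2-\varepsilon$. As $\omega\to0$, $\psi$ converges uniformly on $\mathcal C$ to $1/\sin\varphi>1$. We may therefore fix $\omega$ and $L$ with $\min_{\mathcal C}\psi>L>1$. From now on $\nu\to0$, and all error terms are uniform in $c$ and $d$.

**Step 1: a lower bound for the first update.** Let $\hat r$ be the residual after the attack. Put $t=d^\top\hat\beta$, $s=c^\top\hat r$, $\gamma=1+d^\top X^\dagger c$ and $\alpha=d^\top Ad$. By (3),
$$\hat\beta=-tX^\dagger c+sAd,\qquad \gamma t=\alpha s,\qquad \gamma s=c_3-c_3^2t.$$
Hence $(t,s)=c_3(\alpha,\gamma)/(\gamma^2+c_3^2\alpha)$.

Given a unit $d$, choose $c_3=\pm\nu\,d^\top\Omega d/2$ and $c=(-\sqrt{1-c_3^2}\,d,\ c_3)$. Then $\gamma=|c_3|+O(\nu^2)$, $\alpha=1+O(\nu)$ and $X^\dagger c=-d+O(\nu)$. So $\hat\beta=d/(2c_3)+O(1)$, which gives
$$-\nu\min_{\|c\|\le1}h(cd^\top)\ge|\psi(d)|-o(1).\tag{17}$$
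In particular, $d=(1,0)^\top$ gives $-\nu\delta_1(1)\ge K/\omega-o(1)$.

**Step 2: the shape of an effective attack.** Suppose a feasible pair has $-\nu h(cd^\top)\ge1$. Put $v=\hat\beta/\|\hat\beta\|$ and $\hat y=(X+cd^\top)\hat\beta$. As $\hat y$ is an orthogonal projection of $y$, we have $\|\hat y-y/2\|=1/2$. Squaring $\|X\hat\beta-\hat y\|\le\|\hat\beta\|$ and using $X^\top y=0$, we obtain
$$\nu\,\hat\beta^\top\Omega\hat\beta\le2(\hat y-y/2)^\top X\hat\beta\le\sqrt{1+\nu}\,\|\hat\beta\|.$$
It follows that
$$-\nu h(cd^\top)\le\sqrt{1+\nu}\,\psi(v).\tag{18}$$
Also, $\|\hat\beta\|\ge1/(\nu\|f\|)$, so $Xv+c\,(d^\top v)=\hat y/\|\hat\beta\|=o(1)$. Since $Xv=(v,0)+o(1)$ and $\|c\|,\|d\|\le1$, both $d$ and $(c_1,c_2)$ lie within $o(1)$ of $\{v,-v\}$.

**Step 3: the iterates are trapped.** The compact set $\mathcal V=\{v:\|v\|=1,\ \psi(v)\ge L\}$ does not contain $(0,\pm1)$. So it splits into compact parts $\mathcal V_-$ and $\mathcal V_+$ according to the sign of $v_1$, with $\mathcal C\subset\mathcal V_-$. Because $f^\top v>0$ on $\mathcal V$, the sets $\mathcal V_-\cup(-\mathcal V_-)$ and $\mathcal V_+\cup(-\mathcal V_+)$ are disjoint. Their distance is positive and does not depend on $\nu$.

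Let $d^0\in\mathcal C\cup(-\mathcal C)$ and let $\nu$ be small. By (17), the first update gives $-\nu h\ge L\sqrt{1+\nu}$, and later updates preserve this bound. By (18), every pair produced has $v\in\mathcal V$.

The first pair contains $d^0$, so Step 2 places its $v$ in $\mathcal V_-$. Each update keeps either $c$ or $d$ fixed. By Step 2 again, $v$ can never pass to $\mathcal V_+$.

On $\mathcal V_-$ we have $0<f^\top v<v_2$, and one of $|v_1|,v_2$ is at least $1/2$. Hence
$$\psi(v)\le\frac{v_2}{\omega^2v_1^2+v_2^2}\le\min\Big\{\frac1{2\omega|v_1|},\frac1{v_2}\Big\}\le\frac1\omega.$$
Together with (18) and Step 1, this gives $|h|/|\delta_1(1)|\le(1+o(1))/K\le\varepsilon$ for small $\nu$. ∎

Rotating the feature coordinates and rescaling $e$ turns this instance into an attack on a single coefficient, with the same behavior.

## V. Conclusion

In this paper, we have replaced the critical-point guarantee for rank-one attacks on linear regression with an exact formula and a polynomial-time global algorithm. We have obtained the same algorithmic guarantee without the rank constraint. We have also shown that rank-one attacks are optimal under a nuclear norm budget, which gives sharp comparisons with Frobenius and spectral budgets.

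We have not optimized the exponent in the running time or studied the algorithm in floating-point arithmetic. These questions, and an exact formula for spectral norm budgets, are left for future work.

## Appendix A: Finding a Witness and Computing Exactly

We first construct a witness for a pair $(F,H)$ that has one.

**Case 1: $H$ is semidefinite.** Then $z^\top Hz=0$ means $z\in\ker H$, and $F$ is not positive definite on this kernel. Run symmetric Gaussian elimination on the restriction of $F$ to the kernel. The first nonpositive pivot gives a witness.

**Case 2: $H$ is indefinite.** Then $\lambda_{\min}(F+\mu H)\to-\infty$ as $|\mu|\to\infty$. So this function has a maximizer $\mu^*$, and its maximum value satisfies $\lambda^*\le0$. Let $\mathcal E=\ker(F+\mu^*H-\lambda^*I)$. The form $H$ is not definite on $\mathcal E$, since otherwise a small change of $\mu^*$ would increase the smallest eigenvalue.

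Symmetric elimination on the restriction of $H$ to $\mathcal E$ therefore meets a zero pivot or two pivots of opposite signs. With at most one square root, we obtain a nonzero $z\in\mathcal E$ with $z^\top Hz=0$. It satisfies $z^\top Fz=\lambda^*\|z\|^2\le0$.

For the exact claims in Theorems 2 and 3, we use the following result [13], [14].

*Fix the total number of free and quantified real variables. Given a first-order formula whose atoms are sign conditions on integer polynomials, one can decide whether the set it defines is empty. If it is not, one can compute a point of the set, with all coordinates expressed in one real algebraic number field. The time is polynomial in the length of the formula, the degrees, and the coefficient bit lengths.*

Multiply the pair of Theorem 1 by $\delta^2$, or the pair of Theorem 3 by $\delta^2\det W_\theta$. This does not change the witnesses, and it makes all entries polynomials in $(\delta,\theta)$ with rational coefficients.

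By Finsler's lemma and Sylvester's criterion, $\theta$ is active exactly when, for every $\mu$, some leading principal minor of $F+\mu H$ is nonpositive. These minors are polynomials in three variables, of polynomial degree and bit length. They can be computed in polynomial time by interpolation. In the same way, $F+\mu H-\lambda I\succeq0$ is expressed by the signs of the coefficients of the characteristic polynomial.

If no negative shift is attainable, we output $\Delta=0$. Otherwise, consider the following conditions on $(\delta^*,\theta^*,\mu^*,\lambda^*)$:

- $\delta^*$ is the least negative shift that has an active parameter.
- $\theta^*$ is active for $\delta^*$.
- If the corresponding $H$ is indefinite, then $(\mu^*,\lambda^*)$ maximizes $\lambda$ subject to $F+\mu H-\lambda I\succeq0$.

They form a satisfiable formula of polynomial size with a bounded number of variables. So a solution is computed in polynomial time, in a single number field.

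The kernel computations and eliminations above then take polynomial time, because their intermediate entries are ratios of minors over this field. Formula (7), or the construction in Appendix B, requires only further linear algebra and a bounded number of square roots. The resulting matrix is feasible and has shift $\delta^*$, so it is a global minimizer. ∎

## Appendix B: Proof of Lemma 2

The perturbations used here are those of [6]. If $\beta=0$, the normal equations read $\Delta^\top g=-X^\top g$. Their least-norm solution is $\Delta=-gg^\top X/\|g\|^2$, whose norm is at most $\eta$ exactly when (11) holds.

If $\beta\ne0$, scale $(\beta,y')$ so that $\|\beta\|=1$, and put $\lambda=\|g\|^2-\eta^2$. The left side of (11) becomes
$$\ell=g^\top X(G+\lambda I)^{-1}X^\top g.$$

**Case 1: $\lambda\le0$.** The matrix $\Delta=g\beta^\top$ is feasible and gives zero residual. Each singular value $\sigma$ of $X$ satisfies
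$$\eta^2(\sigma^2+\lambda)-\|g\|^2\sigma^2=-\lambda(\sigma^2-\eta^2)\ge0.$$
Hence $\ell\le\|g\|^2\max_\sigma\sigma^2/(\sigma^2+\lambda)\le\eta^2$, and both statements of the lemma hold.

**Case 2: $\lambda>0$.** Let $B=XX^\top+\lambda I$. The Woodbury identity gives $\ell=\eta^2+\lambda(1-g^\top B^{-1}g)$. So (11) is equivalent to $g^\top B^{-1}g\ge1$.

For a unit vector $v$, define the matrix of rank at most two
$$\Delta_v=(I-vv^\top)g\beta^\top-vv^\top X.$$
Then $X+\Delta_v=(I-vv^\top)(X+g\beta^\top)$, and the residual at $\beta$ is $vv^\top y'$. Thus $\beta$ satisfies the normal equations. Moreover,
$$\|\Delta_v\|_F^2=\eta^2+v^\top Bv-(v^\top g)^2.$$

Conversely, let a feasible $\Delta$ produce $\beta$. Its residual $g-\Delta\beta$ is nonzero because $\|g\|>\eta$. Let $v$ be the direction of this residual. Then $v^\top\Delta=-v^\top X$ and $(I-vv^\top)\Delta\beta=(I-vv^\top)g$, so $\|\Delta\|_F\ge\|\Delta_v\|_F$.

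Therefore $\beta$ is attainable exactly when $\max_v(v^\top g)^2/(v^\top Bv)\ge1$. This maximum equals $g^\top B^{-1}g$, and it is attained when $v$ is proportional to $B^{-1}g$. ∎
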